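# Bias-Aware Inference When the Error Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) for a regression coefficient when the control coefficients satisfy a norm bound and the error covariance is only known to lie in a convex set. This covers heteroskedasticity, clustering, and network or serial dependence. For every design and every such set, one convex program gives the minimax expected length among all valid CIs, up to a factor that depends only on the confidence level and the type 2 constant of the norm. That constant is one for unpenalized regression and for weighted $\ell_2$ bounds, and the dependence on it is sharp. The near-optimal CI uses a linear estimator and a quadratic variance estimator that may be negative. For unpenalized regression, we also determine exactly when robustness is asymptotically costless. With Gaussian regressors and $d\gg\log n$ residual degrees of freedom, robustness to heteroskedasticity multiplies the optimal length by a factor of order $\sqrt{\log(e+n/d^2)}$, and it is costless if and only if $d/\sqrt n\to\infty$.

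## 1 Introduction

This paper concerns inference on the scalar $\beta$ in the fixed-design regression

$$Y=w\beta+Z\gamma+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),\tag{1}$$

where the controls $Z$ may be numerous and the magnitude of $\gamma$ may be restricted. When $\Sigma$ is known, the problem is well understood. Armstrong, Kolesár and Kwon (2020, henceforth AKK) show that a bias-aware CI based on a penalized propensity score regression is nearly the shortest possible, whatever the design.

In applications $\Sigma$ is unknown, and researchers report standard errors that are meant to be robust to heteroskedasticity or dependence. AKK justify this step asymptotically, assuming that the regression function is consistently estimated and that no observation has a large weight. Their efficiency bounds do not account for the cost of estimating the standard error. That cost can be decisive when there are few clusters, high leverage, or many controls. We ask how short a robust CI can be in a given design, and which standard error attains this length.

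Suppose that coverage is required for all $\Sigma$ in a convex set. Call a quadratic function $Q(Y)$ *conservative* for a linear estimator $a'Y$ if its expectation is never below the mean squared error (MSE) of $a'Y$. We choose $a$ and $Q$ jointly to minimize the second moment of $Q$ at a benchmark, such as homoskedasticity, and report $a'Y\pm c_\alpha|Q|^{1/2}$. Our main result, Theorem 4.1, is that no valid CI of any form improves on this one by more than a bounded factor. The factor does not depend on the sample size, the design, or the set of covariances.

The factor does depend on the penalty, through its type 2 constant. This constant is one for ordinary regression and for $\ell_2$ and partial $R^2$ bounds, but it is large for the $\ell_1$ penalty. We show that this dependence cannot be removed. For homoskedastic errors of unknown variance, we give a different standard error that is optimal up to constants for every penalty.

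Two further results concern unpenalized regression. The known-covariance length is asymptotically attainable if and only if some conservative quadratic estimator is consistent at the benchmark. Under heteroskedasticity and Gaussian regressors, this happens exactly when the residual degrees of freedom grow faster than $\sqrt n$. Conventional nonnegative standard errors need a number proportional to $n$ even to attain the known-variance rate.

The results concern optimal length and the form of optimal procedures. Our universal constants are large, and we do not claim that the universal critical value is suitable for routine use.

We draw on three lines of work. The first is the theory of linear functionals in convex Gaussian models with known covariance (Donoho, 1994; Cai and Low, 2004; Armstrong and Kolesár, 2018). Our lower bound uses an analog, for second moment matrices, of the between-class modulus of Cai and Low. Juditsky and Nemirovski (2020) design quadratic tests and estimators by convex programming when an upper bound on the covariance is known. We need no such bound. Hiding extra noise in a random mean is a familiar device in variance estimation (Wang et al., 2008), and Neykov (2025) uses type 2 in a different estimation problem.

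The second line constructs robust variance estimators. Unbiased quadratic estimators go back at least to Rao (1970), and tuning to a working model to Bell and McCaffrey (2002). Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020) and Jochmans (2022) allow many controls, with leverage bounded away from one. Harshaw, Middleton and Sävje (2021) optimize conservative variance bounds in randomized experiments. Closest to our coverage result is Hansen (2022), who shows that a jackknife variance estimator is never biased downward, and bounds the resulting coverage by a Cauchy law.

The third line studies finite-sample size and power. Ibragimov and Müller (2010) and Pötscher and Preinerstorfer (2025) obtain valid critical values for given statistics. Elliott, Müller and Watson (2015) and Müller and Watson (2022) compute efficiency bounds numerically in particular models. To our knowledge, optimal length has not previously been characterized for arbitrary designs and covariance classes.

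Section 2 describes the CI and Section 3 its computation. Section 4 contains the optimality results. Section 5 compares it with conventional standard errors. Proofs are in the appendix.

## 2 Method

### 2.1 Setup

Partition $Z=(Z_1,Z_2)$, with $k_1$ and $k_2$ columns, and partition $\gamma$ accordingly. The coefficients $\beta$ and $\gamma_1$ are unrestricted. The rest satisfy

$$\operatorname{Pen}(\gamma_2)\le C,\tag{2}$$

where $\operatorname{Pen}$ is a norm and $0<C<\infty$. Any seminorm bound takes this form after a change of basis. Unpenalized regression is the case $k_2=0$. We assume that $X_1=(w,Z_1)$ has full column rank and that $d=n-k_1-1\ge1$. No condition is placed on $Z_2$.

The covariance lies in a convex set $\mathcal V$ of positive semidefinite matrices, which may be unbounded. Fix $\alpha\in(0,1/2)$. A CI $\hat\beta\pm\hat\chi$, where $\hat\beta$ and $\hat\chi$ are arbitrary functions of the data, is *valid* if it covers $\beta$ with probability at least $1-\alpha$ for all $\Sigma\in\mathcal V$ and all coefficients satisfying (2).

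**Example 2.1 (covariance classes).** An unknown common variance gives $\mathcal V=\{s^2I:s\ge0\}$. Heteroskedasticity gives all diagonal covariances, and clustering gives all block diagonal ones. Multiway clustering, dyadic data and $m$-dependence prescribe other patterns of zeros. Stationarity, with convex restrictions on the spectral density, also gives a convex set.

Worst-case length over an unbounded $\mathcal V$ is typically infinite. We therefore measure length over a convex benchmark class $\mathcal V_0\subseteq\mathcal V$ that has a positive definite largest element $\Sigma_0$, so that $\Sigma\preceq\Sigma_0$ for all $\Sigma\in\mathcal V_0$. The leading choices are $\{\sigma^2I\}$ and $\{\Sigma\in\mathcal V:\Sigma\preceq\sigma^2I\}$. The minimax half-length is

$$R^*=\inf_{\text{valid CIs}}\ \sup_{\beta,\gamma,\ \Sigma\in\mathcal V_0}E_{\beta,\gamma,\Sigma}\,\hat\chi .$$

Here and below, $\gamma$ ranges over (2).

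The Gaussian type 2 constant $T$ of the penalty is the smallest number such that

$$E\operatorname{Pen}\Big(\sum_jg_jx_j\Big)^2\le T^2\sum_j\operatorname{Pen}(x_j)^2\tag{3}$$

for every finite collection of vectors $x_j$, where the $g_j$ are independent standard normal. We set $T=1$ if $k_2=0$.

**Example 2.2 (penalties).** Every weighted $\ell_2$ norm, including the partial $R^2$ penalty in AKK, has $T=1$. The $\ell_p$ norm with $2\le p<\infty$ has $T\le\sqrt{p-1}$. A maximum of $m$ absolute linear forms has $T=O(\sqrt{\log 2m})$, so a Lipschitz bound in the partially linear model has $T=O(\sqrt{\log n})$. For the $\ell_1$ norm, $T$ is of order $\sqrt{k_2}$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants implicit in $\lesssim$ and $\asymp$ depend at most on $\alpha$.

### 2.2 Linear estimators and quadratic standard errors

Let $\mathcal A=\{a:X_1'a=e_1\}$ be the set of weights with finite worst-case bias. Consider $a\in\mathcal A$ and

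$$Q=Y'AY+b,\qquad A=A',\quad AX_1=0,\quad b\in\mathbb R .$$

The pair $(a,Q)$ is *conservative* if

$$E_{\beta,\gamma,\Sigma}\,Q\ \ge\ E_{\beta,\gamma,\Sigma}(a'Y-\beta)^2\qquad\text{for all }\beta,\gamma\text{ and all }\Sigma\in\mathcal V.\tag{4}$$

The matrix $A$ may be indefinite. The estimator $Q$ may therefore be negative, and its standard deviation may far exceed its mean. Condition (4) nonetheless suffices for inference.

**Theorem 2.1.** *There is a constant $c_\alpha$, depending only on $\alpha$, such that for every conservative pair the CI*

$$a'Y\pm c_\alpha|Q|^{1/2}\tag{5}$$

*is valid. Its coverage remains at least $1-\alpha$ if the law of $\varepsilon$ is any mixture of mean zero log-concave laws with covariances in $\mathcal V$.*

The reason is that a quadratic polynomial is unlikely to be much closer to zero than its mean is. A noisy $Q$ may have the wrong sign, but it is rarely small in absolute value. Under heteroskedasticity, the theorem covers all independent errors that are symmetric and unimodal, with no moment conditions, since these are scale mixtures of uniforms.

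The expected half-length of (5) is at most $c_\alpha(EQ^2)^{1/4}$. We choose the pair that minimizes this bound:

$$R_Q^4=\inf_{a,A,b}\ \sup_{\beta,\gamma,\ \Sigma\in\mathcal V_0}E_{\beta,\gamma,\Sigma}\,Q^2\qquad\text{subject to (4)}.\tag{6}$$

The program is convex in $(a,A,b)$ and does not involve the outcomes. We set $R_Q=\infty$ if it is infeasible. Otherwise its sublevel sets are compact, so the infimum is attained. If $\mathcal V=\{\sigma^2I\}$, a constant $Q$ is optimal, and (6) returns the MSE-optimal linear estimator of AKK.

## 3 Implementation

Let $\mathcal K=\{Z_2\gamma_2:\operatorname{Pen}(\gamma_2)\le C\}$. When $\mathcal V$ is a cone, (4) separates into a variance condition and a bias condition:

$$\operatorname{tr}[(A-aa')\Sigma]\ge0\ \text{ for all }\Sigma\in\mathcal V,\qquad b\ge\max_{\mu\in\mathcal K}\mu'(aa'-A)\mu.\tag{7}$$

Under heteroskedasticity, the first condition is $A_{ii}\ge a_i^2$ for each $i$. Under clustering, it is $A_{gg}\succeq a_ga_g'$ for each cluster $g$. For example, with heteroskedasticity, $k_2=0$ and $\mathcal V_0=\{\sigma^2I\}$, (6) is the second-order cone program

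$$\min_{a,A}\ (\operatorname{tr}A)^2+2\|A\|_F^2\qquad\text{s.t.}\quad X_1'a=e_1,\quad AX_1=0,\quad A_{ii}\ge a_i^2 .$$

**Remark 3.1 (computation).** With a weighted $\ell_2$ penalty, maximizing a quadratic form over $\mathcal K$ is an eigenvalue problem. For a general penalty it can be hard, even though (6) is convex.

**Remark 3.2 (critical value).** One may replace $c_\alpha$ with the smallest critical value that is valid in the Gaussian model for the design at hand. This only shortens the CI, but it requires maximizing a rejection probability over the parameter space.

## 4 Theoretical properties

### 4.1 Efficiency among all procedures

A competing CI could use a nonlinear estimator, a bootstrap, a randomization test, or a pretest for the covariance structure. Our main result limits what any such method can gain.

**Theorem 4.1.** *For every design, penalty, bound $C$, and classes $\mathcal V_0\subseteq\mathcal V$ as in Section 2.1,*

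$$\frac{R_Q}{400\,T}\ \le\ R^*\ \le\ c_\alpha R_Q .$$

*The upper bound is achieved by (5) at the solution to (6).*

For unpenalized regression and for weighted $\ell_2$ penalties, we thus have $R^*\asymp R_Q$. The lower bound applies to CIs that are valid only under Gaussian errors. The wider validity in Theorem 2.1 therefore comes at no further cost in order of magnitude.

Since $T$ is always finite, the theorem also settles existence for every penalty. *A valid CI whose worst-case expected length over $\mathcal V_0$ is finite exists if and only if some linear estimator has a conservative quadratic MSE estimator.*

The proof uses the dual of (6). It supplies two Gaussian priors under which the residuals have nearly the same distribution. One has its error covariance in $\mathcal V_0$. Under the other, the posterior standard deviation of $\beta$ is at least of order $R_Q/T$. A valid CI must be long under the second prior, and so also under the first.

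### 4.2 The role of the type constant

Let $\overline{\operatorname{bias}}(a)=\max_{\mu\in\mathcal K}a'\mu$, and define

$$\ell(\sigma)=\min_{a\in\mathcal A}\big\{\overline{\operatorname{bias}}(a)+\sigma\|a\|\big\}.$$

Up to constants, this is the half-length of the AKK CI when $\Sigma=\sigma^2I$ is known.

Let $\xi\sim\mathcal N(0,I_n)$. If $(w,Z)$ has rank less than $n$, let $\rho(Y)$ be the norm of the long regression residual, and set $\sigma_*=0$. Otherwise, let $\rho(Y)$ be the smallest penalty at which the data can be interpolated, and set

$$\rho(Y)=\min\{\operatorname{Pen}(\gamma_2):Y=w\beta+Z\gamma\},\qquad\sigma_*=C/E\rho(\xi).$$

Thus $\sigma_*$ is the level of noise that the controls can imitate.

**Theorem 4.2.** *Let $\mathcal V=\{s^2I:s\ge0\}$ and $\mathcal V_0=\{\sigma^2I\}$.*

*(i) For every design and penalty, $R^*\asymp\ell(\max\{\sigma,\sigma_*\})$. This order is achieved by*

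$$a'Y\pm\big(\overline{\operatorname{bias}}(a)+z_{1-\alpha/4}\|a\|\,\rho(Y)/q\big),$$

*where $a$ attains $\ell(\max\{\sigma,\sigma_*\})$, $q$ is the $\alpha/2$ quantile of $\rho(\xi)$, and $z_{1-\alpha/4}$ is the standard normal quantile.*

*(ii) For every penalty and every $C$, there are a design and a $\sigma>0$ such that $R^*\lesssim R_Q/T$.*

Part (i) gives an analog of Student's interval that needs no residual degrees of freedom in the long regression. Part (ii) shows that the factor $T$ in Theorem 4.1 is sharp.

We do not have a constant-factor formula for $R^*$ when $T$ is large and $\mathcal V$ is arbitrary. The next result shows, however, that $T$ plays no role in the main $\ell_1$ setting of AKK.

**Corollary 4.1.** *Let $\operatorname{Pen}$ be the $\ell_1$ norm, let $\mathcal V$ consist of all diagonal covariances, and let $\Sigma_0=\sigma^2I$. Suppose that the leverages in the regression on $X_1$ are at most $1/2$, and that the residuals from regressing the columns of $Z_2$ on $X_1$ are bounded in absolute value by $K_X$. Then $R_Q\lesssim(1+CK_X/\sigma)R^*$.*

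### 4.3 Attaining the known-covariance length

Let $k_2=0$ and $\mathcal V_0=\{\Sigma_0\}$. Write $V_0=\min_{a\in\mathcal A}a'\Sigma_0a$ for the generalized least squares variance. The price of robustness is

$$\Pi=\frac{R^*}{z_{1-\alpha/2}\sqrt{V_0}} .$$

Let $\Delta^2$ be the infimum of $E_{\Sigma_0}(Q/V_0-1)^2$ over conservative pairs.

**Theorem 4.3.** *We have $\Pi\ge1$. Along any sequence of designs, covariance classes and benchmarks, $\Pi\to1$ if and only if $\Delta\to0$.*

Consistency is required only at the benchmark, although the CI has finite-sample coverage over all of $\mathcal V$. The CI in the proof uses a nearly normal critical value when $Q$ is close to $V_0$, and an interval of the form (5) otherwise.

### 4.4 Rates with many controls

We now evaluate $\Pi$ under heteroskedasticity. Coverage remains conditional on the design.

**Theorem 4.4.** *Let $k_2=0$, let $\mathcal V$ consist of all diagonal covariances, and let $\mathcal V_0=\{\sigma^2I\}$. Suppose that $(w,Z)$ has independent standard normal entries, and that $n\to\infty$ with $d/\log n\to\infty$.*

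*(i) With probability approaching one, $\Pi\asymp\sqrt{\log(e+n/d^2)}$.*

*(ii) If $d/\sqrt n\to\infty$, then $\Pi\to1$ in probability. If $d/\sqrt n$ is bounded, there is a $c>0$ such that $\Pi\ge1+c$ with probability approaching one.*

Robustness can therefore be costless even when every leverage tends to one. The threshold has a simple source. The residual covariance has about $d^2/2$ distinct entries, and there are $n$ unknown variances. Dobriban and Su (2018) show that this count determines when the individual variances have unbiased quadratic estimators. By Theorem 4.4, a threshold of the same order governs all CIs, and the loss below it is only logarithmic.

## 5 Comparison with conventional robust standard errors

The estimators of White (1980) and MacKinnon and White (1985), including the jackknife, are nonnegative quadratic forms in the residuals. Negative variance estimates are usually regarded as a defect. With many controls, however, excluding them changes the rate.

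**Theorem 5.1.** *In the setting of Theorem 4.4, suppose that $d\le n/4$. With probability approaching one, every valid CI of the form $a'Y\pm(Y'AY+b)^{1/2}$, with $a\in\mathcal A$, $AX_1=0$, $A\succeq0$ and $b\ge0$, satisfies*

$$E_{\sigma^2I}\,\hat\chi\ \gtrsim\ \sqrt{V_0\log(n/d)} .$$

Any critical value that depends only on the design can be absorbed into $A$ and $b$. The theorem therefore covers degrees-of-freedom corrections and exact size corrections. If $d\asymp n^r$ with $1/2\le r<1$, each such CI is either invalid or longer than (5) by a factor of order at least $\sqrt{\log n}$.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.1

We use Theorem 8 of Carbery and Wright (2001). There is an absolute constant $K_0$ such that, if $P$ is a polynomial of degree at most two in a log-concave random vector and $E|P|>0$, then

$$\Pr(|P|\le tE|P|)\le K_0\sqrt t\qquad\text{for all }t>0.\tag{8}$$

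By conditioning on the mixing variable, we may assume that $\varepsilon$ is log-concave. Let $U=a'Y-\beta$. Since (4) involves only first and second moments, $EU^2\le EQ\le E|Q|$. If $E|Q|=0$, then $U=0$ almost surely. Otherwise, Markov's inequality and (8) give

$$\Pr(U^2>c^2|Q|)\le\Pr\Big(U^2>\frac{2E|Q|}{\alpha}\Big)+\Pr\Big(|Q|\le\frac{2E|Q|}{\alpha c^2}\Big)\le\frac\alpha2+\frac{K_0\sqrt{2/\alpha}}c .$$

Take $c_\alpha=K_0(2/\alpha)^{3/2}$. ∎

### A.2 Proof of Theorem 4.1

The upper bound follows from Theorem 2.1 and Jensen's inequality. For the lower bound, premultiply the model by $\Sigma_0^{-1/2}$. This leaves $R^*$ and $R_Q$ unchanged, so we may assume $\Sigma_0=I$.

Let the columns of the $n\times d$ matrix $N$ be an orthonormal basis for the orthogonal complement of the columns of $X_1$. The admissible matrices $A$ are $NBN'$ with $B$ symmetric. Define

$$\mathcal S=\operatorname{conv}\{\mu\mu':\mu\in\mathcal K\},\qquad\mathcal M=\mathcal V+\mathcal S,\qquad\mathcal M_0=\mathcal V_0+\mathcal S .$$

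Both sides of (4) are affine in $\Sigma+\mu\mu'$, where $\mu=Z_2\gamma_2$. Hence (4) is equivalent to

$$b\ge a'Ma-\operatorname{tr}(BN'MN)\qquad\text{for all }M\in\mathcal M.\tag{9}$$

Let $\mathcal D$ be the convex set of matrices $F+H$, where $F$ is symmetric with $\|F\|_F\le\sqrt2$, and

$$H\in\operatorname{conv}\{N'\mu e'+e\mu'N:\ \mu\in\mathcal K,\ e\in\mathbb R^d,\ \|e\|\le1\}.$$

Its support function is

$$h(B)=\max_{D\in\mathcal D}\operatorname{tr}(BD)=\sqrt2\|B\|_F+2\max_{\mu\in\mathcal K}\|BN'\mu\| .$$

For $\Sigma\in\mathcal V_0$, the matrix $W=N'\Sigma N$ satisfies $W\preceq I$, so

$$\operatorname{var}(Q)=2\|W^{1/2}BW^{1/2}\|_F^2+4\|W^{1/2}BN'\mu\|^2\le h(B)^2.\tag{10}$$

Finally, let $V(M)=\min_{a\in\mathcal A}a'Ma$. This function is concave, increasing and homogeneous of degree one. Define the modulus

$$\omega^2=\sup\{V(M):M\in\mathcal M,\ M_0\in\mathcal M_0,\ N'(M-M_0)N\in\mathcal D\}.\tag{11}$$

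The lower bound follows from the next two lemmas.

**Lemma A.1.** *For each finite $r>\omega^2$, there is a conservative pair such that $EQ+\operatorname{sd}(Q)\le r$ for all $\beta,\gamma$ and all $\Sigma\in\mathcal V_0$. Consequently $R_Q\le\omega$.*

*Proof.* For $x=(a,B)$ and $y=(M,M_0,D)\in\mathcal M\times\mathcal M_0\times\mathcal D$, put

$$f(x,y)=a'Ma-\operatorname{tr}\big[B\{N'(M-M_0)N-D\}\big].$$

This function is continuous, convex in $x$ and affine in $y$. Its infimum over $x$ is $V(M)$ if $N'(M-M_0)N=D$, and $-\infty$ otherwise. Thus $\inf_xf(x,y)\le\omega^2$ for every $y$.

Apply Sion's minimax theorem on the convex hull of finitely many $y$. It shows that the closed sets $\{x:f(x,y)\le r\}$ have the finite intersection property. One finite intersection is compact: take $M=M_0=I$, and let $D$ range over an orthonormal basis of the symmetric matrices and its negatives. Hence some $x$ satisfies $f(x,y)\le r$ for all $y$.

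For this $x$, let $b$ be the supremum of the right side of (9). Then

$$b+\sup_{M_0\in\mathcal M_0}\operatorname{tr}(BN'M_0N)+h(B)=\sup_yf(x,y)\le r .$$

So $b$ is finite, the pair is conservative, and (10) gives the first claim. Since $EQ\ge0$ by (4), we have $(EQ^2)^{1/2}\le EQ+\operatorname{sd}(Q)\le r$, which gives the second. ∎

Before the second lemma, we record two facts about diffuse priors. For $j=0,1$, let $P_j$ be the law under which

$$Y=X_1\theta+\zeta,\qquad\theta=(\beta,\gamma_1')'\sim\mathcal N(0,\tau^2I),\qquad\zeta\sim\mathcal N(0,\Omega_j),$$

where $\theta$ and $\zeta$ are independent and $\Omega_j\succ0$.

First, the posterior of $\beta$ is normal, with variance

$$v_j=\min_{a\in\mathbb R^n}\{a'\Omega_ja+\tau^2\|X_1'a-e_1\|^2\}\ \longrightarrow\ V(\Omega_j)\qquad(\tau\to\infty).$$

With $\Lambda(x)=2\Phi(x)-1$, every CI therefore satisfies

$$P_j(|\hat\beta-\beta|\le\hat\chi)\le E_j\Lambda(\hat\chi/\sqrt{v_j}).\tag{12}$$

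Second, let $\lambda_i$ be the eigenvalues of $(\Omega_0+\tau^2X_1X_1')^{-1}(\Omega_1-\Omega_0)$, and let $\delta_\tau^2=\sum_i\lambda_i^2$. As $\tau\to\infty$, the inverse converges to $NW^{-1}N'$, where now $W=N'\Omega_0N$. Hence

$$\delta_\tau\ \longrightarrow\ \|W^{-1/2}N'(\Omega_1-\Omega_0)NW^{-1/2}\|_F.\tag{13}$$

If $\delta_\tau\le1/2$, the two marginal laws of $Y$ satisfy

$$\operatorname{KL}(P_1\|P_0)=\tfrac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\delta_\tau^2/2,\qquad\operatorname{TV}(P_0,P_1)\le\delta_\tau/2.\tag{14}$$

The last bound is Pinsker's inequality.

**Lemma A.2.** $R^*\ge\omega/(400T)$.

*Proof.* Take $M=\Sigma+S$ and $M_0=\tilde\Sigma+\tilde S$ feasible in (11), with $\Sigma\in\mathcal V$, $\tilde\Sigma\in\mathcal V_0$ and $S,\tilde S\in\mathcal S$. Write

$$N'(M-M_0)N=F+H,\qquad H=\sum_jp_j(N'\mu_ju_j'+u_j\mu_j'N),$$

where the $p_j$ are convex weights, $\mu_j\in\mathcal K$ and $\|u_j\|\le1$. Put $S_H=\sum_jp_j\mu_j\mu_j'\in\mathcal S$ and $\eta=1/(400T^2)$.

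*Step 1: the priors.* Any element of $\mathcal S$ can be written as $\sum_jq_jZ_2x_jx_j'Z_2'$, with convex weights $q_j$ and $\operatorname{Pen}(x_j)\le C$. It is then the covariance of $Z_2\sum_j\sqrt{q_j}g_jx_j$. Adding two independent vectors of this kind and multiplying by $\sqrt\eta$, we construct two Gaussian priors for $\gamma_2$:

- Under $P_1$, $Z_2\gamma_2$ has covariance $\eta(S+S_H)$. The error covariance is $(1-\eta)I+\eta\Sigma\in\mathcal V$.
- Under $P_0$, $Z_2\gamma_2$ has covariance $\eta(\tilde S+S_H)$. The error covariance is $(1-\eta)I+\eta\tilde\Sigma\in\mathcal V_0$.

In both cases (3) gives $E\operatorname{Pen}(\gamma_2)^2\le2\eta T^2C^2$, so (2) fails with probability at most $1/200$. Give $(\beta,\gamma_1)$ the diffuse prior above. Then

$$\Omega_1=(1-\eta)I+\eta(M+S_H),\qquad\Omega_0=(1-\eta)I+\eta(M_0+S_H).$$

*Step 2: the marginals are close.* We have $N'(\Omega_1-\Omega_0)N=\eta(F+H)$. Write $H=JU'+UJ'$, where $J$ has columns $\sqrt{p_j}N'\mu_j$ and $U$ has columns $\sqrt{p_j}u_j$. Then $\|U\|_F\le1$, and

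$$W=N'\Omega_0N\succeq(1-\eta)I+\eta JJ' .$$

It follows that $\|W^{-1/2}\|\le(1-\eta)^{-1/2}$ and $\|W^{-1/2}J\|\le\eta^{-1/2}$. The limit in (13) is therefore at most

$$\frac{\sqrt2\,\eta}{1-\eta}+\frac{2\sqrt\eta}{\sqrt{1-\eta}}<0.11,$$

because $\eta\le1/400$. By (14), the total variation distance is at most $0.06$ for large $\tau$.

*Step 3: a valid CI is long.* Let $t=\sqrt{v_1}/4$. A valid CI covers under $P_1$ with probability at least $0.495$. Since $\Lambda(1/4)<0.2$, (12) gives $P_1(\hat\chi>t)\ge0.295$. Thus

$$P_0(\hat\chi>t\text{ and (2) holds})\ge0.295-0.06-0.005>1/5 .$$

The worst-case expected half-length over $\mathcal V_0$ is therefore at least $\sqrt{v_1}/20$. Let $\tau\to\infty$ and use $\Omega_1\succeq\eta M$ to obtain

$$R^*\ge\frac{\sqrt{\eta V(M)}}{20}=\frac{\sqrt{V(M)}}{400T}.$$

Taking the supremum in (11) completes the proof. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.1

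**Upper bound in (i).** The function $\rho$ is a seminorm that is not identically zero. Suppose $\Sigma=s^2I$. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence $\Pr(\rho(Y)/q<s)\le\alpha/2$. Also $\Pr(|a'\varepsilon|>z_{1-\alpha/4}s\|a\|)\le\alpha/2$, so the CI is valid.

The small-ball inequality of Latała (1999) states that $\Pr(\rho(\xi)\le tE\rho(\xi))\le Kt$ for an absolute constant $K$. Thus $q\gtrsim E\rho(\xi)$. In both cases of the definition of $\rho$, the triangle inequality gives $E\rho(Y)\le(\sigma_*+\sigma)E\rho(\xi)$ at the benchmark. The length bound follows.

**Lower bound in (i).** By the minimax theorem,

$$\ell(s)=\min_{a\in\mathcal A}\ \max_{\mu\in\mathcal K,\ \|x\|\le s}a'(x-\mu)=\max\{\beta:\|w\beta+Z\gamma\|\le s,\ \operatorname{Pen}(\gamma_2)\le C\}.$$

Let $\kappa=1-2\alpha$, and multiply a maximizer by $\kappa$. Under $\Sigma=s^2I$, the resulting law of $Y$ is within $\kappa/2$ of $\mathcal N(0,s^2I)$ in total variation. Under $\mathcal N(0,s^2I)$, a valid CI therefore contains both $0$ and $\kappa\ell(s)$ with probability at least $1-2\alpha-\kappa/2$. This gives

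$$\Pr\big(\hat\chi\ge\kappa\ell(s)/2\big)\ge\kappa/2\qquad\text{when }Y\sim\mathcal N(0,s^2I).\tag{15}$$

Take $s=\max\{\sigma,\kappa\sigma_*/4\}$. If $s=\sigma$, then (15) gives $R^*\ge\kappa^2\ell(s)/4$.

If $s>\sigma$, write $Y=\zeta+\sigma\xi$ with independent $\zeta\sim\mathcal N(0,(s^2-\sigma^2)I)$. By Markov's inequality, $\rho(\zeta)\le C$ with probability at least $1-\kappa/4$. On that event, $\zeta$ is a mean vector allowed by (2). Conditioning on $\zeta$ and using (15) gives $R^*\ge\kappa^2\ell(s)/8$.

The claim follows because $\ell$ is increasing and $\ell(ct)\ge c\,\ell(t)$ for $c\le1$.

**Part (ii).** Choose nonzero vectors $x_j$ spanning $\mathbb R^{k_2}$ with

$$\sum_j\operatorname{Pen}(x_j)^2=1,\qquad E\operatorname{Pen}\Big(\sum_jg_jx_j\Big)^2\ge T^2/4 .$$

Let $S=\sum_jx_jx_j'$. Take $n=k_2+1$, $k_1=0$ and $w=e_1$. Let $Z_2$ consist of a row of zeros above $S^{-1/2}$.

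Then $\ell(s)=s$, and $\rho(\xi)$ has the law of $\operatorname{Pen}(\sum_jg_jx_j)$. The $L^1$ and $L^2$ norms of a Gaussian seminorm are equivalent, so $\sigma_*\lesssim C/T$. With $\sigma=\sigma_*$, part (i) gives $R^*\lesssim C/T$.

For a conservative pair, (7) gives $b\ge0$ and $\operatorname{tr}A\ge\|a\|^2\ge1$. Since $Ae_1=0$,

$$\sum_jx_j'Z_2'AZ_2x_j=\operatorname{tr}A\ge\sum_j\operatorname{Pen}(x_j)^2 .$$

Hence some $j$ satisfies $x_j'Z_2'AZ_2x_j\ge\operatorname{Pen}(x_j)^2$. At $\gamma_2=Cx_j/\operatorname{Pen}(x_j)$ we have $EQ\ge C^2$. Thus $R_Q\ge C$. ∎

**Corollary 4.1.** Let $\hat e_i$ and $h_i$ be the residuals and leverages in the regression of $Y$ on $X_1$. For $a\in\mathcal A$, set

$$Q=\overline{\operatorname{bias}}(a)^2+\sum_i\frac{a_i^2\hat e_i^2}{(1-h_i)^2}.$$

The pair is conservative because $E\hat e_i^2\ge(1-h_i)^2\Sigma_{ii}$ for diagonal $\Sigma$. For $\Sigma\preceq\sigma^2I$, each $\hat e_i$ is normal with second moment at most $\sigma^2+C^2K_X^2$. By Minkowski's inequality,

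$$(EQ^2)^{1/2}\le\overline{\operatorname{bias}}(a)^2+4\sqrt3\,(\sigma^2+C^2K_X^2)\|a\|^2 .$$

Therefore $R_Q\le3(1+CK_X/\sigma)\ell(\sigma)$. Inequality (15) with $s=\sigma$ uses only coverage at $\sigma^2I$, so $\ell(\sigma)\lesssim R^*$. ∎

### A.4 Proof of Theorem 4.3

Normalize $\Sigma_0=I$, and rescale $w$ so that $V_0=1$. Write $z=z_{1-\alpha/2}$. Since $k_2=0$ and $\mathcal V_0=\{I\}$, (11) becomes

$$\omega^2=\sup\{V(\Sigma):\Sigma\in\mathcal V,\ \|N'(\Sigma-I)N\|_F\le\sqrt2\}\ \ge\ V_0.\tag{16}$$

Apply (12) with $\Omega_0=I$. Since $\Lambda$ is concave on $[0,\infty)$, a valid CI has $E_0\hat\chi\ge z\sqrt{v_0}$. Letting $\tau\to\infty$ gives $\Pi\ge1$. We now show that $\omega\to1$, $\Delta\to0$ and $\Pi\to1$ are equivalent.

*Step 1: $\omega\to1$ implies $\Delta\to0$.* A conservative pair has $EQ\ge V_0=1$ at the benchmark. Lemma A.1 therefore gives $\Delta\le\omega^2-1$.

*Step 2: $\Delta\to0$ implies $\Pi\to1$.* Take conservative pairs with $E(Q-1)^2\to0$ at the benchmark. Fix $\delta\in(0,\alpha/2)$ and put $t=\delta\alpha^2/(4K_0^2)$. Center the CI at $a'Y$, with

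$$\hat\chi=\begin{cases}z_{1-(\alpha-\delta)/2}\sqrt{1+\delta}&\text{if }|Q-1|\le t,\\ c_\delta|Q|^{1/2}&\text{otherwise.}\end{cases}$$

By Theorem 2.1, the second branch contributes at most $\delta$ to the noncoverage probability. If $a'\Sigma a\le1+\delta$, the first branch contributes at most $\alpha-\delta$. If $a'\Sigma a>1+\delta$, then $E(Q-1)>\delta$. In that case (8), applied to $Q-1$, shows that the first branch is used with probability at most $K_0\sqrt{t/\delta}=\alpha/2$. The CI is therefore valid.

At the benchmark, the second branch contributes at most $c_\delta\{E|Q|\,\Pr(|Q-1|>t)\}^{1/2}$ to $E\hat\chi$, and this tends to zero. Since $\delta$ is arbitrary, $\limsup R^*\le z$.

*Step 3: $\Pi\to1$ implies $\omega\to1$.* Suppose that $\omega^2>1+4\delta$ along a subsequence, for some $\delta>0$. Take $\Sigma$ feasible in (16) with $V(\Sigma)\ge1+4\delta$. Set $\Omega_0=I$ and $\Omega_1=(3I+\Sigma)/4\in\mathcal V$. Then $V(\Omega_1)\ge1+\delta$, and the limit in (13) is at most $\sqrt2/4$. We may thus choose $\tau$ along the sequence so that

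$$v_0\to1,\qquad\liminf v_1\ge1+\delta,\qquad\operatorname{KL}(P_1\|P_0)\le1/8 .$$

Take valid CIs with $\limsup E_0\hat\chi\le z$. By strict concavity, the function

$$\varphi(x)=\Lambda(z)+\Lambda'(z)(x-z)-\Lambda(x)$$

is nonnegative on $[0,\infty)$, and bounded away from zero outside each neighborhood of $z$. By (12),

$$E_0\varphi(\hat\chi/\sqrt{v_0})\le\Lambda'(z)\big(E_0\hat\chi/\sqrt{v_0}-z\big)\to0 .$$

So $\hat\chi\to z$ in $P_0$-probability. The same holds under $P_1$, because every event $\mathcal E$ determined by $Y$ satisfies $P_1(\mathcal E)\log(1/P_0(\mathcal E))\le\operatorname{KL}(P_1\|P_0)+\log2$. By (12), coverage under $P_1$ is at most $\Lambda(z/\sqrt{1+\delta})+o(1)$. This is eventually below $1-\alpha$, a contradiction. ∎

### A.5 Proof of Theorem 4.4

Take $\sigma=1$ and put $L=\log(e+n/d^2)$. Bounds on random quantities below hold with probability approaching one. Section A.2 gives $\Pi^2\asymp\omega^2/V_0$. Section A.4 shows that $\Pi\to1$ along a sequence of designs exactly when $\omega^2/V_0\to1$. It therefore suffices to study (16).

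*Step 1: representing the design.* Let $G\in\mathbb R^{n\times d}$, with rows $x_i'$, and $g\in\mathbb R^n$ have independent standard normal entries. By rotation invariance, the orthogonal complements of the column spaces of $(w,Z)$ and $Z$ have the same joint law as the column spaces of $G$ and $(G,g)$. We may thus take $N=G(G'G)^{-1/2}$. For $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$,

$$\frac{V(\Sigma)}{V_0}=\frac{\min_u\sum_is_i(g_i-x_i'u)^2}{\min_u\sum_i(g_i-x_i'u)^2}.\tag{17}$$

The normalized least squares weights are uniform on the sphere. We write them as $\tilde g/\|\tilde g\|$ with $\tilde g$ standard normal; independence of $\tilde g$ and $G$ is not needed.

Since $d/\log n\to\infty$, we have $\max_i|\|x_i\|^2/d-1|\to0$ in probability. We also use the standard bound that, for $m\ge d$, the singular values of an $m\times d$ Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

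*Step 2: feasible variances are spread out.* Let $\Sigma$ be feasible in (16), and put $y_i=(s_i-1)/n$. Since $\|G\|\le3\sqrt n$,

$$\Big\|\sum_iy_ix_ix_i'\Big\|_F\le\sqrt2\,\|G\|^2/n\le13.\tag{18}$$

Taking traces gives $\sum_iy_i\|x_i\|^2\le13\sqrt d$. As $s_i\ge0$, this implies $\sum_is_i/n\le2$, and hence $\|y\|_1\le3$.

We use the following consequence of the restricted isometry theorem of Adamczak et al. (2011, Section 3), which Fengler and Jung (2019) apply to similar matrices. Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent, with one-dimensional marginals of uniformly bounded subexponential norm, and with $\max_i|\|\xi_i\|^2/p-1|\to0$ in probability. There is a $c>0$, depending only on the subexponential bound, with the following property. If $m\le\min\{n,p\}$, $m\to\infty$ and

$$\sqrt{m/p}\,\log\frac{en}{m\sqrt{m/p}}\le c,\tag{19}$$

then the matrix $\Xi$ with columns $\xi_i/\sqrt p$ satisfies $\frac12\|u\|^2\le\|\Xi u\|^2\le\frac32\|u\|^2$ for all $u$ with at most $m$ nonzero entries, with probability approaching one.

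Apply this in the space of traceless symmetric matrices, of dimension $p=d(d+1)/2-1$, with

$$\xi_i=\big(x_ix_i'-\|x_i\|^2I/d\big)/\sqrt2 .$$

For traceless $B$, the variable $x_i'Bx_i$ has subexponential norm $O(\|B\|_F)$. Also $\|\xi_i\|_F^2=\|x_i\|^4(1-1/d)/2$. The hypotheses on the $\xi_i$ therefore hold. Removing the trace is an orthogonal projection, so (18) gives $\|\Xi y\|\lesssim1/d$.

If $n\le c_1p$ for a small constant $c_1$, then (19) holds with $m=n$, and $\|y\|\lesssim1/d$.

Otherwise, (19) holds with $m=\lfloor c_2p/L^2\rfloor$ for a small constant $c_2\le c_1$, and $m\to\infty$ because $L=o(d)$. Split $y$ into blocks $y^{(0)},y^{(1)},\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_{j\ge1}\|y^{(j)}\|\le\|y\|_1/\sqrt m$, and

$$\|y^{(0)}\|\lesssim\|\Xi y^{(0)}\|\lesssim\|\Xi y\|+\|y\|_1/\sqrt m .$$

In both cases $\|y\|\lesssim L/d$, simultaneously for all feasible $\Sigma$.

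*Step 3: upper bounds.* Evaluating $a'\Sigma a$ at the least squares weights gives, for any $t\ge0$,

$$\frac{V(\Sigma)}{V_0}-1\le\frac n{\|\tilde g\|^2}\sum_iy_i\tilde g_i^2\lesssim t+\frac Ld\Big(\sum_i(\tilde g_i^2-t)_+^2\Big)^{1/2}.$$

With $t=0$, the right side is $O(L\sqrt n/d)$, which tends to zero if $d/\sqrt n\to\infty$.

Next take $t=2L$. Since $\Pr(\tilde g_i^2>u)\le e^{-u/2}$, the mean and variance of the last sum are both $O(ne^{-L})=O(d^2)$. By Chebyshev's inequality, the sum is $O(d^2)$. Thus $\omega^2/V_0\lesssim L$.

*Step 4: lower bounds.* When $d^2>n/2$, $L$ is bounded, and the lower bound in (i) follows from $\Pi\ge1$. It remains to treat $d^2=O(n)$.

Let $m=\min\{d^2,\lfloor n/2\rfloor\}$. Let $\mathcal I$ index the $m$ largest $g_i^2$, and let $G_{\mathcal I}$ contain the corresponding rows of $G$. The set $\mathcal I$ is independent of $G$. Put

$$\Sigma=(1-\epsilon)I+\epsilon\frac nm\operatorname{diag}(1_{\mathcal I}).$$

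Then $G'(\Sigma-I)G=\epsilon n\,(G_{\mathcal I}'G_{\mathcal I}/m-G'G/n)$. The singular value bounds give $\|N'(\Sigma-I)N\|_F\le K_1\epsilon d/\sqrt m$ for an absolute constant $K_1\ge1$. So $\Sigma$ is feasible with $\epsilon=\sqrt m/(K_1d)\le1$. This value of $\epsilon$ is bounded away from zero, and equals $1/K_1$ if $d^2\le n/2$.

Regressing $g_{\mathcal I}$ on $G_{\mathcal I}$ leaves a $\operatorname{Beta}((m-d)/2,d/2)$ fraction of its squared norm. This fraction tends to one because $d/m\to0$. By (17) and the concavity of $V$,

$$\frac{V(\Sigma)}{V_0}\ge1-\epsilon+\epsilon(1-o(1))\,\bar g,\qquad\bar g=\frac1m\sum_{i\in\mathcal I}g_i^2 .$$

Since $m\to\infty$ and $m\le n/2$, there is an absolute constant $c>0$ such that

$$\bar g\ge\max\{3/2,\ c\log(n/m)\}.\tag{20}$$

The first bound holds because the upper half of a $\chi_1^2$ law has mean above $1.8$. For the second, the number of $g_i^2$ above $c\log(n/m)$ is binomial, with mean at least $3m/2$ when $c$ is small. These two bounds give the remaining claims in (ii) and (i), respectively. ∎

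### A.6 Proof of Theorem 5.1

Take $\sigma=1$, and write $Q=Y'AY+b$ and $A=NBN'$ with $B\succeq0$. Fix $\Sigma\in\mathcal V$. By Markov's inequality, $Q\le4E_\Sigma Q$ with probability at least $3/4$. Validity then gives $\Pr\{(a'\varepsilon)^2\le4E_\Sigma Q\}\ge1/4$. Since $a'\varepsilon$ is normal,

$$E_\Sigma Q\gtrsim a'\Sigma a\ge V(\Sigma).$$

Use the representation in Section A.5. Let $\mathcal I$ index the $2d$ largest $g_i^2$, and take $\Sigma=c(n/d)\operatorname{diag}(1_{\mathcal I})$. We have $\|G_{\mathcal I}\|^2\lesssim d$, and the smallest eigenvalue of $G'G$ is of order $n$. Hence $N'\Sigma N\preceq I$ for a small absolute constant $c$.

Regressing $g_{\mathcal I}$ on $G_{\mathcal I}$ leaves at least a third of its squared norm. So (17) and (20) give $V(\Sigma)\gtrsim V_0\log(n/d)$. Because $B\succeq0$,

$$E_IQ=\operatorname{tr}B+b\ge\operatorname{tr}(BN'\Sigma N)+b=E_\Sigma Q\gtrsim V_0\log(n/d).$$

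Finally, $E_IQ^2\le3(E_IQ)^2$, so Hölder's inequality gives $E_IQ^{1/2}\ge(E_IQ/3)^{1/2}$. ∎
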